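\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ov}{\operatorname{over}}
\newcommand{\un}{\operatorname{under}}

\begin{document}

\title{Over-improvement Versus Under-improvement: The Polynomial-Time
Trade-off in School Choice with Acyclic Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Kitahara and Okumura (2026) show that, when school priorities are acyclic
but not transitive, the stable improvement cycles (SIC) mechanism can
under-improve and the efficiency-adjusted deferred acceptance (EADA)
mechanism can over-improve. We determine how far the two failures can be
reduced together. For rational $\alpha,\beta\in[0,1]$, a mechanism guarantees
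$(\alpha,\beta)$ if, in every problem, at most a share $\alpha$ of the
students have justified envy and no stable Pareto improvement of the outcome
benefits more than a share $\beta$. Assume $\mathsf{P}\neq\mathsf{NP}$, and
consider polynomial-time mechanisms whose outcomes weakly Pareto dominate
some stable matching. We show that one of them guarantees $(\alpha,\beta)$
under acyclic priorities if and only if $\alpha\geq 1/2$ or
$\alpha+\beta\geq 1$. If at most a share $\delta$ of the students lie in the
middle of an intransitive triple, the threshold $1/2$ becomes
$\min\{\delta,1/2\}$. To attain the threshold, we compute two matchings,
neither Pareto dominated by a stable matching, such that no student has
justified envy at both. EADA, in contrast, can leave all but three students
with justified envy.

\newpage

\section{Introduction}

When schools' priorities are incomplete, the usual practice is to extend them
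to linear orders and run the deferred acceptance algorithm of Gale and
Shapley (1962). The added comparisons can hurt students, so one would like to
improve the result until it is constrained efficient, that is, stable and not
Pareto dominated by another stable matching. The stable improvement cycles
(SIC) mechanism of Erdil and Ergin (2008) and the efficiency-adjusted
deferred acceptance (EADA) mechanism of Kesten (2010) do this in polynomial
time for weak orders. Both continue to work for partial orders (Kitahara and
Okumura, 2021, 2026).

Transitivity can be lost, however, once students may waive their priority in
favor of some students but not others, as in the consent model of Dur et al.\
(2019) without its monotonicity condition. Priorities are then only acyclic.
Kitahara and Okumura (2026) find that each mechanism keeps half of its
guarantee on this domain. SIC stays stable but can stop too early, which they
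call under-improvement. EADA is never dominated by a stable matching but can
violate priorities, which they call over-improvement. They close by asking
for a mechanism that avoids both failures.

Exhaustive search avoids both, so the issue is what can be done in polynomial
time. A school district might also accept a mechanism that over-improves a
little and under-improves a little. We therefore measure both failures by the
number of students affected. Over-improvement is the number of students with
justified envy. Under-improvement is the largest number of students who
benefit from a Pareto improvement to a stable matching. We ask for which
shares $\alpha$ and $\beta$ these numbers can always be kept below $\alpha n$
and $\beta n$, where $n$ is the number of students.

We answer this question for mechanisms that respect top priorities, meaning
that a student with priority over everyone else at a school never receives
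anything worse than that school. This class contains SIC, EADA and every
other mechanism that weakly improves on a stable matching. If
$\mathsf{P}\neq\mathsf{NP}$, the smallest $\beta$ that a polynomial-time
mechanism in this class can guarantee together with a rational $\alpha$ is
\begin{equation*}
\beta=
\begin{cases}
1-\alpha & \text{if }\alpha<1/2,\\
0 & \text{if }\alpha\geq 1/2.
\end{cases}
\end{equation*}
Thus the two failures cannot both be made small, and the trade-off between
them has a jump. If justified envy is tolerated for 49 percent of the
students, no bound on under-improvement below 51 percent is possible. If it
is tolerated for 50 percent, under-improvement can be eliminated.

The positive result at $\alpha=1/2$ rests on a pair of matchings. Both weakly
improve on deferred acceptance, neither is dominated by a stable matching,
and no student has justified envy at both. We also track how the answer
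depends on the extent of intransitivity. If at most a share $\delta$ of the
students lie in the middle of an intransitive triple, the jump occurs at
$\min\{\delta,1/2\}$. EADA, in the version specified in Section 3, guarantees
$(\delta,0)$. It is therefore on the frontier when $\delta\leq 1/2$, whereas
its worst-case over-improvement on the full domain is about twice what is
needed.

Our mechanism uses several existing ideas. Tang and Yu (2014) explain EADA
through the students whom no Pareto improvement can help. Dur et al.\ (2019)
select improvement cycles by top priority. For linear priorities, Ortega and
Arribillaga (2026) offer each school to its highest-priority improvable
applicant, which violates only the priorities of unimprovable students, and
then enlarge the improvement by solving assignment problems. We iterate a
step of the same kind. What is new is a stopping rule that produces two
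undominated matchings with disjoint sets of envious students.

Earlier limits concern other questions. Cseh and Juhos (2021) show that, with
pairwise preferences, a weakly stable matching is easy to find under
acyclicity, while deciding existence is NP-complete without it. Bir\'{o} et
al.\ (2010) prove inapproximability of the least instability among maximum
matchings. Do\u{g}an and Ehlers (2021) study minimally unstable efficient
improvements under linear priorities. To our knowledge, no bound on the
trade-off studied here was known.

\section{Model}

We use the model of Kitahara and Okumura (2026). A \textbf{problem} is
$G=(I,S,P,\succ,q)$. Here $I$ is a set of $n$ students, $S$ is a finite set
of schools, and $q_s\geq 1$ is the capacity of school $s$. Student $i$ has a
linear order $P_i$ on $S\cup\{\emptyset\}$, with weak version $R_i$. Her
\textbf{list} consists of the schools that she prefers to the outside option
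$\emptyset$. School $s$ has a priority relation $\succ_s$ on $I$.

A \textbf{matching} $\mu$ gives each student an option
$\mu(i)\in S\cup\{\emptyset\}$ so that each set $\mu(s)=\{i\mid\mu(i)=s\}$
has at most $q_s$ members. It is \textbf{individually rational} if
$\mu(i)R_i\emptyset$ for all $i$, and \textbf{non-wasteful} if $sP_i\mu(i)$
implies $|\mu(s)|=q_s$. Student $i$ has \textbf{justified envy} at $\mu$ if
$sP_i\mu(i)$ and $i\succ_s j$ for some school $s$ and some $j\in\mu(s)$. Let
$V(\mu)$ be the set of these students. A matching is \textbf{stable} if it is
individually rational and non-wasteful and $V(\mu)$ is empty.

We write $\nu\geq\mu$, and say that $\nu$ weakly Pareto dominates $\mu$, if
$\nu(i)R_i\mu(i)$ for all $i$. If also $\nu\neq\mu$, then $\nu$
\textbf{Pareto dominates} $\mu$. A stable matching that no stable matching
Pareto dominates is \textbf{constrained efficient}. We use the following
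Reshuffling Lemma repeatedly.

\begin{remark}
(Erdil, 2014; see Kitahara and Okumura, 2026, Lemma 2) If $\mu$ is
individually rational and non-wasteful and $\nu\geq\mu$, then $\nu$ is
individually rational and non-wasteful, and $|\nu(s)|=|\mu(s)|$ for all
$s\in S$.
\end{remark}

\subsection{Priority relations}

Throughout, every $\succ_s$ is \textbf{acyclic}: viewed as a directed graph
on $I$, it has no directed cycle. A topological sort then gives an
\textbf{extension profile} $\succ^{\ast}$, that is, a linear order
$\succ_s^{\ast}$ containing $\succ_s$ for each school. Let
$DA(\succ^{\ast})$ be the outcome of student-proposing deferred acceptance
(DA) with these orders. It is stable for $\succ^{\ast}$, and hence for
$\succ$. It also weakly Pareto dominates every matching that is stable for
$\succ^{\ast}$ (Gale and Shapley, 1962).

Student $j$ is a \textbf{pivot} if there are a school $s$ and students $i,h$
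such that $i\succ_s j$ and $j\succ_s h$, but not $i\succ_s h$. Let
$d(\succ)$ be the number of pivots. For $\delta\in[0,1]$, let
$\mathcal{G}_\delta$ be the set of problems with $d(\succ)\leq\delta n$. Then
$\mathcal{G}_0$ consists of the problems with partial order priorities, and
$\mathcal{G}_1$ contains all problems.

\subsection{Over-improvement and under-improvement}

For a matching $\mu$, define
\begin{align*}
\ov(\mu)&=|V(\mu)|,\\
\un(\mu)&=\max_{\nu\text{ stable},\ \nu\geq\mu}
\left|\{i\in I\mid \nu(i)P_i\mu(i)\}\right|,
\end{align*}
where the maximum over the empty set is $0$. Thus $\un(\mu)=0$ exactly when
no stable matching Pareto dominates $\mu$.

A \textbf{mechanism} selects a matching for each problem. Mechanisms are
deterministic unless we say otherwise.

\begin{definition}
A mechanism \textbf{guarantees} $(\alpha,\beta)$ on a set of problems if, at
every problem in the set, its outcome $\mu$ satisfies $\ov(\mu)\leq\alpha n$
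and $\un(\mu)\leq\beta n$.
\end{definition}

Following Alva and Manjunath (2019), we call $\mu$
\textbf{stable-dominating} if it weakly Pareto dominates some stable
matching. By Remark 1, such a matching is constrained efficient if and only
if $\ov(\mu)=\un(\mu)=0$.

Our lower bound needs only a weaker property. A matching $\mu$
\textbf{respects top priorities} if $\mu(i)R_is$ whenever $i\succ_s j$ for
all $j\neq i$. A stable matching has this property, because otherwise $s$
would be full and $i$ would have justified envy. Hence every
stable-dominating matching has it. So does the outcome of top trading cycles
(Abdulkadiro\u{g}lu and S\"{o}nmez, 2003) run with an extension profile. A
mechanism has one of these properties if all of its outcomes do.

\section{SIC and EADA mechanisms}

Fix an extension profile $\succ^{\ast}$. The SIC mechanism starts from
$DA(\succ^{\ast})$ and executes stable improvement cycles until none is left.
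In such a cycle, each student takes the seat of the next one, she prefers it
to her own assignment, and no student who prefers that school to her own
assignment has priority over her there.

\begin{remark}
(Kitahara and Okumura, 2026, Theorem 3) Under acyclic priorities, every SIC
outcome $\mu$ satisfies $\ov(\mu)=0$.
\end{remark}

The EADA mechanism repeats the following round until no student remains.

\begin{description}
\item[Round $k$] Run DA with $\succ^{\ast}$ on the remaining students and
schools and the current lists. Remove the schools that rejected nobody, the
students assigned to them, and the unassigned students. These assignments are
final. Then, for each student $i$ just removed and each school $s$ that
rejected $i$ in this round, delete $s$ from the list of every remaining
student $j$ with $i\succ_s j$.\footnote{The displayed definition in Kitahara
and Okumura (2026) asks whether $i$ prefers $s$ to her assignment under her
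original preference, whereas the proof of their Lemma 1 relies on her current
list. We use the current list. The two readings agree for partial orders. The
Appendix proves every property of this version that we need.}
\end{description}

Let $EA(\succ,\succ^{\ast})$ be the outcome. Part (i) below corresponds to
Lemma 1 and Theorem 2 of Kitahara and Okumura (2026). Part (ii) extracts a
quantitative bound from the argument of their Lemma 4.

\begin{theorem}
Let priorities be acyclic and let $\mu=EA(\succ,\succ^{\ast})$. Then (i)
$\mu\geq DA(\succ^{\ast})$ and $\un(\mu)=0$, and (ii) every student in
$V(\mu)$ is a pivot.
\end{theorem}

All theorems are proved in the Appendix.

So SIC guarantees $(0,1)$ and EADA guarantees $(\delta,0)$ on
$\mathcal{G}_\delta$. The next example shows that both failures can affect
almost every student in one and the same problem.

\subsubsection*{Example 1}

Let $m\geq 2$ and $I=\{g,a,z,c_1,\dots,c_m\}$, so that $n=m+3$. Write $c_0=a$
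and $c_{m+1}=z$. Each student $i\neq g$ is the owner of a one-seat school
$[i]$. Student $g$ lists all schools. The other lists and the orders
$\succ^{\ast}$ are as follows, where $1\leq t\leq m$ and the unspecified
tails are arbitrary:
\begin{equation*}
\begin{array}{ll@{\qquad}ll}
P_a: & [z],\ [c_1],\ [a] & \succ^{\ast}_{[a]}: & a,\ g,\ c_1,\dots,c_m,\ z\\
P_z: & [a],\ [z] & \succ^{\ast}_{[z]}: & z,\ a,\ c_1,\ c_m,\ \dots\\
P_{c_t}: & [c_{t+1}],\ [a],\ [c_t] & \succ^{\ast}_{[c_t]}: & c_t,\ c_{t-1},\ \dots
\end{array}
\end{equation*}
Obtain $\succ$ by deleting the pair $(g,z)$ at $[a]$ and the pair $(a,c_m)$
at $[z]$. Neither pair is consecutive in its order, so $\succ^{\ast}$ is the
only extension profile.

At a stable matching, every owner receives her own school or a better one, so
$g$ is unassigned. Every cycle of improving trades among the owners uses
$[a]$, where $g$ is second under $\succ^{\ast}$. Hence $DA(\succ^{\ast})$ is
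the matching $\omega$ that gives each owner her own school. There is no
stable improvement cycle at $\omega$, because $g\succ_{[a]}c_t$ for
$1\leq t\leq m$ and $c_1\succ_{[a]}z$. Thus SIC returns $\omega$.

Let $\nu$ give $[c_{t+1}]$ to $c_t$ for $0\leq t\leq m$, and $[a]$ to $z$.
Only $a$ and $g$ miss their first choices. Because of the two deleted pairs,
neither has justified envy. So $\nu$ is stable, and $\un(\omega)=n-1$.

EADA removes only $g$ in Round 1, and deletes $[a]$ from the lists of
$c_1,\dots,c_m$. In Round 2, school $[z]$ rejects $c_m$ in favor of $a$,
which sends $c_m,\dots,c_1$ back to their own schools, while $z$ obtains
$[a]$. No matching Pareto dominates this one, and later rounds hurt nobody
(Lemma 1 in the Appendix), so it is the final outcome. Each of
$c_1,\dots,c_m$ has justified envy toward $z$. Hence
$\ov(EA(\succ,\succ^{\ast}))=n-3$.

\section{Envy-budget mechanism}

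Call student $i$ \textbf{frozen} at $\mu$ if $\nu(i)=\mu(i)$ for every
matching $\nu\geq\mu$, and let $F(\mu)$ be the set of frozen students. These
are the unimprovable students of Tang and Yu (2014). We first build a chain
of matchings by ignoring the priorities of frozen students.

\begin{description}
\item[Round $0$] Choose $\succ^{\ast}$. Let $\mu^1=DA(\succ^{\ast})$ and
$F^0=\emptyset$.

\item[Round $t\geq 1$] Let $F^t=F(\mu^t)$. If $F^t=I$, set $T=t$ and stop.
Otherwise, for each $j\notin F^t$, consider the students outside $F^t$ who
prefer $\mu^t(j)$ to their own assignments, and let $f(j)$ be the highest of
them under $\succ^{\ast}_{\mu^t(j)}$. Choose a cycle of the map $f$, and give
$f(j)$ the seat of $j$ for every $j$ on it. Call the result $\mu^{t+1}$.
\end{description}

Only students in $F^t$ can have justified envy at $\mu^{t+1}$. We can also
try the opposite policy, which protects the students in $F^t$ and ignores the
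priorities of all others. This leads to the set
\begin{equation*}
\mathcal{N}^t=\{\nu\mid \nu\geq\mu^t\text{ and }V(\nu)\cap F^t=\emptyset\}.
\end{equation*}
A frozen student desires the same schools at every $\nu\geq\mu^t$. Protecting
her therefore just forbids a known set of student--school pairs, and we can
optimize over $\mathcal{N}^t$ in polynomial time. If $\mathcal{N}^t$ is
nonempty, its best member is not dominated by a stable matching. If it is
empty, then $\mu^t$ is not dominated by one. At the last round in which the
set is nonempty, we obtain an undominated matching from each policy.

\begin{theorem}
Given a problem with acyclic priorities and an extension profile
$\succ^{\ast}$, one can compute in polynomial time matchings
$\nu,\nu^{\prime}\geq DA(\succ^{\ast})$ such that
\begin{equation*}
\un(\nu)=\un(\nu^{\prime})=0\quad\text{and}\quad
V(\nu)\cap V(\nu^{\prime})=\emptyset.
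\end{equation*}
\end{theorem}

In particular, one of the two matchings has at most $\lfloor n/2\rfloor$
students with justified envy. For an integer $b\geq 0$, we now define the
\textbf{envy-budget mechanism} with budget $b$. It stops at the first step
that returns a matching.

\begin{description}
\item[Step 1] If $\ov(EA(\succ,\succ^{\ast}))\leq b$, return
$EA(\succ,\succ^{\ast})$.

\item[Step 2] If one of the matchings of Theorem 2 has at most $b$ students
with justified envy, return it.

\item[Step 3] Return $\mu^t$ for the first $t$ with $|F^t|>b$.
\end{description}

\begin{theorem}
Under acyclic priorities, the envy-budget mechanism runs in polynomial time.
Its outcome $\mu$ satisfies $\mu\geq DA(\succ^{\ast})$, $\ov(\mu)\leq b$, and
\begin{equation*}
\un(\mu)\leq
\begin{cases}
0 & \text{if }b\geq\min\{d(\succ),\lfloor n/2\rfloor\},\\
n-b-1 & \text{otherwise.}
\end{cases}
\end{equation*}
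\end{theorem}

For partial orders the mechanism stops in Step 1, whatever the budget, and
its outcome is constrained efficient.

\section{Limits of improvement}

We now show that the shares in Theorem 3 cannot be lowered, even for simple
priorities. A problem has \textbf{three-group priorities} if there are
disjoint sets $A,B,C\subseteq I$, and an owner $o(s)\in I$ for each school,
such that $i\succ_s j$ holds exactly when
\begin{equation*}
j\neq o(s)\quad\text{and}\quad
\bigl[\,i=o(s)\ \text{ or }\ (i,j)\in(A\times B)\cup(B\times C)\,\bigr].
\end{equation*}
Apart from favoring its owner, every school applies the same rule: $A$ has
priority over $B$, and $B$ over $C$, but $A$ has no claim against $C$. This
is a group version of the pattern of selective consent that Kitahara and
Okumura (2026, Section 2.2.3) use to motivate intransitivity. These
priorities are acyclic, and all pivots belong to $B$.

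\begin{theorem}
Let $\alpha,\beta,\delta\in[0,1]$ satisfy $\alpha<\min\{\delta,1/2\}$ and
$\alpha+\beta<1$. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time
mechanism that respects top priorities guarantees $(\alpha,\beta)$ on
$\mathcal{G}_\delta$. This remains true if only problems with unit capacities
and three-group priorities are considered.
\end{theorem}

The proof is a reduction from Label Cover. Groups $A$ and $B$ each contain
somewhat more than $\alpha n$ students, which is where $\alpha<1/2$ is
needed. The students in $A$ remain unassigned, and their priorities confine
the mechanism to a single long trading cycle. Along this cycle, the students
in $C$ choose labels. If the Label Cover instance is satisfiable, some such
cycle preserves stability and benefits nearly everyone outside $A$, which is
more than $\beta n$ students. If the instance is far from satisfiable, every
such cycle gives justified envy to nearly all of $B$.

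Theorems 3 and 4 together determine the trade-off.

\begin{corollary}
Assume $\mathsf{P}\neq\mathsf{NP}$, and let $\alpha,\beta,\delta\in[0,1]$
with $\alpha$ rational. The following are equivalent.

\begin{enumerate}
\item[(a)] Some polynomial-time stable-dominating mechanism guarantees
$(\alpha,\beta)$ on $\mathcal{G}_\delta$.

\item[(b)] Some polynomial-time mechanism that respects top priorities
guarantees $(\alpha,\beta)$ on $\mathcal{G}_\delta$.

\item[(c)] $\alpha\geq\min\{\delta,1/2\}$ or $\alpha+\beta\geq 1$.
\end{enumerate}
\end{corollary}

Take $\alpha=0$ and any $\delta>0$. Unless $\mathsf{P}=\mathsf{NP}$, no
polynomial-time mechanism is constrained efficient on $\mathcal{G}_\delta$.
This answers the polynomial-time form of the closing question of Kitahara and
Okumura (2026). More strongly, no polynomial-time stable mechanism guarantees
any $\beta<1$ there, so none has a better worst-case share than SIC.

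At the other end, $\beta=0$, randomization spreads the violations over the
students but does not lower the threshold.

\begin{corollary}
Consider randomized polynomial-time mechanisms on $\mathcal{G}_1$ all of
whose outcomes $\mu$ respect top priorities and satisfy $\un(\mu)=0$. Under
one such mechanism, every student has justified envy with probability at most
$1/2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, none of them always keeps
the expectation of $\ov(\mu)$ at or below $\alpha^{\prime}n$ for a constant
$\alpha^{\prime}<1/2$.
\end{corollary}

\section*{Concluding Remarks}

The opposite failures of SIC and EADA reflect a computational limit. If
$\mathsf{P}\neq\mathsf{NP}$, a polynomial-time mechanism that respects top
priorities must, in the worst case over acyclic priorities, either admit
justified envy for about half of the students or accept
$\alpha+\beta\geq 1$. The envy-budget mechanism meets both bounds.

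Our bounds concern the worst case, and the hard problems have many schools
and long lists. The lower bound also uses respect for top priorities. In our
construction, evicting one owner in favor of an unassigned student gives a
matching that has one envious student and is not dominated by any stable
matching, although it improves on no stable matching either. We have not
determined the trade-off for mechanisms that may evict in this way. Nor have
we determined it for lotteries when both failures are measured in
expectation.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 2003. School choice: A mechanism
design approach. American Economic Review 93(3), 729--747.

\item Alva, S., Manjunath, V. 2019. Stable-dominating rules. Mimeo.

\item Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. 1998. Proof
verification and the hardness of approximation problems. Journal of the ACM
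45(3), 501--555.

\item Arora, S., Safra, S. 1998. Probabilistic checking of proofs: A new
characterization of NP. Journal of the ACM 45(1), 70--122.

\item Bir\'{o}, P., Manlove, D.F., Mittal, S. 2010. Size versus stability in
the marriage problem. Theoretical Computer Science 411, 1828--1841.

\item Cseh, \'{A}., Juhos, A. 2021. Pairwise preferences in the stable
marriage problem. ACM Transactions on Economics and Computation 9(1).
Available at arXiv:1810.00392.

\item Do\u{g}an, B., Ehlers, L. 2021. Minimally unstable Pareto improvements
over deferred acceptance. Theoretical Economics 16(4), 1249--1279.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial
fairness. Theoretical Economics 14(4), 1309--1346.

\item Erdil, A. 2014. Strategy-proof stochastic assignment. Journal of
Economic Theory 151, 146--162.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking?
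Improving efficiency in school choice. American Economic Review 98(3),
669--689.

\item Feige, U. 1998. A threshold of $\ln n$ for approximating set cover.
Journal of the ACM 45(4), 634--652.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of
marriage. American Mathematical Monthly 69(1), 9--15.

\item Kesten, O. 2010. School choice with consent. Quarterly Journal of
Economics 125(3), 1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice
under partial priorities. International Journal of Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism
versus efficiency-adjusted deferred acceptance mechanism beyond weak priority
orders. Mimeo, available at arXiv:2609.12543.

\item Lund, C., Yannakakis, M. 1994. On the hardness of approximating
minimization problems. Journal of the ACM 41(5), 960--981.

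\item Ortega, J., Arribillaga, R.P. 2026. Justifiable priority violations.
Mimeo, available at arXiv:2604.06396.

\item Raz, R. 1998. A parallel repetition theorem. SIAM Journal on Computing
27(3), 763--803.

\item Tang, Q., Yu, J. 2014. A new perspective on Kesten's school choice with
consent idea. Journal of Economic Theory 154, 543--561.
\end{description}

\section*{Appendix}

We treat EADA first, then the envy-budget mechanism, and finally the lower
bound. Let $\lambda^k$ be the matching formed by the DA outcome of Round $k$
of EADA and the assignments made final in earlier rounds.

\begin{lemma}
EADA ends within $n$ rounds, and $\lambda^{k+1}\geq\lambda^k$ whenever Round
$k+1$ takes place.
\end{lemma}

\textbf{Proof.} If nobody is rejected in a round, all students are removed.
Otherwise, take a student rejected in the last step of DA at which a
rejection occurs. Either she ends unassigned, or she next applies to a school
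that admits her without rejecting anyone. Such a school had a vacant seat, so
it has never rejected anyone. In both cases she is removed.

If $s$ rejects $i$ in Round $k$ and $i\succ_s j$, then
$i\succ_s^{\ast}j$, so $j\notin\lambda^k(s)$. Hence no remaining student
loses her current school from her list. The remaining schools keep all their
students, and shortening lists creates neither envy nor waste. The
restriction of $\lambda^k$ is therefore stable for $\succ^{\ast}$ in the
problem of Round $k+1$, and the DA outcome of that round weakly Pareto
dominates it. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 1}

(i) Lemma 1 gives $\mu\geq\lambda^k\geq\lambda^1=DA(\succ^{\ast})$ for all
$k$. Let $\nu\geq\mu$ be stable. By Remark 1, $\nu$ and all the $\lambda^k$
assign the same number of students to each school, and hence also to
$\emptyset$. We show by induction on $k$ that $\nu$ and $\mu$ agree on the
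students removed in Round $k$.

Suppose that they agree on all students removed earlier. By the equality of
numbers, $\nu$ assigns no other student to a school removed earlier. Next, if
$s$ was deleted from the list of $j$ before Round $k$, then some student $i$
removed earlier satisfies $i\succ_s j$ and $sP_i\mu(i)=\nu(i)$. Stability
gives $\nu(j)\neq s$.

Now take any $j$ with $\nu(j)\neq\lambda^k(j)$. She is present in Round $k$.
By the preceding paragraph, $\nu(j)$ is a remaining school on her current
list. She prefers it to $\lambda^k(j)$, so it rejects her in Round $k$. Thus,
in passing from $\lambda^k$ to $\nu$, nobody moves to $\emptyset$ or to a
school removed in Round $k$. By the equality of numbers, nobody leaves these
options either. This completes the induction. Hence $\nu=\mu$ and
$\un(\mu)=0$.

(ii) Suppose that $sP_j\mu(j)$, $h\in\mu(s)$ and $j\succ_s h$. Let $r$ be the
round in which $s$ and $h$ are removed, so that $s$ is still on the list of
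$h$ in Round $r$. Let $k\leq r$ be the last round in which both $j$ and $s$
are present. By Lemma 1, $sP_j\lambda^k(j)$.

Suppose that $s$ is on the list of $j$ in Round $k$. Then $s$ rejects $j$ in
that round. So $k<r$, and $j$ is removed in Round $k$. But then $s$ is
deleted from the list of $h$, a contradiction. Hence $s$ was deleted from the
list of $j$ before Round $k$, on account of some $i$ with $i\succ_s j$.
Student $h$ remained and kept $s$ at that time, so $i\succ_s h$ fails.
Therefore $j$ is a pivot. \textbf{Q.E.D.}

\bigskip

We turn to the chain of Section 4. The \textbf{envy graph} of $\mu$ has
vertex set $I$ and an arc $i\rightarrow j$ whenever $\mu(j)P_i\mu(i)$. The
next lemma is standard; see Tang and Yu (2014) and Dur et al.\ (2019).

\begin{lemma}
Let $\mu$ be individually rational and non-wasteful. Then $i\notin F(\mu)$ if
and only if $i$ lies on a directed cycle of the envy graph of $\mu$.
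Moreover, $\nu\geq\mu$ implies $F(\mu)\subseteq F(\nu)$.
\end{lemma}

\textbf{Proof.} Trading along a cycle benefits all its members, so they are
not frozen. Conversely, let $\nu\geq\mu$. By Remark 1, each option is entered
and left by equally many students. Pairing them gives a permutation $\rho$ of
the students who move, with $\nu(i)=\mu(\rho(i))$. Its cycles are cycles of
the envy graph. Finally, if $i\in F(\mu)$ and $\nu^{\prime}\geq\nu\geq\mu$,
then $\nu^{\prime}(i)=\mu(i)=\nu(i)$. \textbf{Q.E.D.}

\begin{lemma}
The chain $\mu^1\leq\dots\leq\mu^T$ is well defined and can be computed in
polynomial time. Moreover, $V(\mu^t)\subseteq F^{t-1}$ for $1\leq t\leq T$.
\end{lemma}

\textbf{Proof.} By Remark 1 and Lemma 2, $F^t$ can be read off the envy
graph. Each $j\notin F^t$ is envied by her predecessor on a cycle, who is
also outside $F^t$. So $\mu^t(j)$ is a school and $f(j)$ is defined. The map
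$f$ sends $I\setminus F^t$ into itself and has no fixed point, so it has a
cycle, and the trade benefits every member of that cycle. A student can move
up at most $|S|$ times, which gives $T\leq n|S|+1$.

Since $\mu^1$ is stable, $V(\mu^1)=F^0$. Suppose that
$V(\mu^t)\subseteq F^{t-1}$, so that $V(\mu^t)\subseteq F^t$ by Lemma 2.
Assume that some $i\notin F^t$ has justified envy at $\mu^{t+1}$, say
$sP_i\mu^{t+1}(i)$, $h\in\mu^{t+1}(s)$ and $i\succ_s h$. Then
$sP_i\mu^t(i)$. If $h\in\mu^t(s)$, then $i\in V(\mu^t)$, a contradiction.
Otherwise $h=f(j)$ for some $j\in\mu^t(s)$. Student $i$ was a candidate for
$f(j)$ and $i\succ_s^{\ast}h$, which contradicts the choice of $f(j)$.
\textbf{Q.E.D.}

\begin{lemma}
For each $t\in\{1,\dots,T\}$, one can decide in polynomial time whether
$\mathcal{N}^t$ is empty. If it is, then $\un(\mu^t)=0$. If it is not, one
can compute in polynomial time some $\nu^t\in\mathcal{N}^t$ with
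$\un(\nu^t)=0$.
\end{lemma}

\textbf{Proof.} Call a pair $(j,s)\in I\times S$ barred if some $i\in F^t$
satisfies $sP_i\mu^t(i)$ and $i\succ_s j$. Every $\nu\geq\mu^t$ agrees with
$\mu^t$ on $F^t$. Hence a matching $\nu$ belongs to $\mathcal{N}^t$ if and
only if, for each $j\in I$, we have $\nu(j)R_j\mu^t(j)$ and $(j,\nu(j))$ is
not barred. Thus $\mathcal{N}^t$ is the feasible set of a bipartite
assignment problem with capacities, in which $\emptyset$ has capacity $n$.
Let the cost of giving an option to $j$ be its rank in $P_j$. A minimum-cost
flow computation decides feasibility and, if the set is nonempty, finds a
member $\nu^t$ of least total rank.

Every stable matching that weakly Pareto dominates $\mu^t$ belongs to
$\mathcal{N}^t$. If this set is empty, it follows that $\un(\mu^t)=0$.
Otherwise, a stable matching that Pareto dominated $\nu^t$ would be a member
of $\mathcal{N}^t$ with smaller total rank. So $\un(\nu^t)=0$.
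\textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 2}

Since $\mu^1\in\mathcal{N}^1$, there is a largest $\tau\leq T$ with
$\mathcal{N}^\tau\neq\emptyset$. Let $\nu=\nu^\tau$. By Lemma 4,
$\un(\nu)=0$ and $V(\nu)\subseteq I\setminus F^\tau$.

If $\tau=T$, then $F^\tau=I$ and $V(\nu)$ is empty, so we take
$\nu^{\prime}=\nu$. Otherwise let $\nu^{\prime}=\mu^{\tau+1}$. Since
$\mathcal{N}^{\tau+1}$ is empty, Lemma 4 gives $\un(\nu^{\prime})=0$. Lemma 3
gives $V(\nu^{\prime})\subseteq F^\tau$, which is disjoint from $V(\nu)$.
Both matchings weakly Pareto dominate $\mu^1$, and by Lemmas 3 and 4 they are
found in polynomial time. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 3}

The running time and the inequality $\mu\geq DA(\succ^{\ast})$ follow from
Lemmas 1 and 3 and Theorem 2. If the mechanism stops in Step 1 or Step 2,
then $\ov(\mu)\leq b$ and $\un(\mu)=0$. By Theorems 1 and 2, this happens
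whenever $b\geq\min\{d(\succ),\lfloor n/2\rfloor\}$.

If Step 3 is reached, then $b<n=|F^T|$, so the index $t\geq 1$ exists. By
Lemma 3 and the choice of $t$, $\ov(\mu^t)\leq|F^{t-1}|\leq b$. No Pareto
improvement of $\mu^t$ benefits a student in $F^t$, so
$\un(\mu^t)\leq n-|F^t|\leq n-b-1$. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 4}

A \textbf{Label Cover} instance consists of finite sets $U$ and $W$, a
nonempty collection $E$ of edges $e=(u_e,w_e)\in U\times W$, a finite
alphabet $\Sigma$, and a map $\pi_e:\Sigma\rightarrow\Sigma$ for each edge.
Labelings $x:U\rightarrow\Sigma$ and $y:W\rightarrow\Sigma$ satisfy $e$ if
$\pi_e(x(u_e))=y(w_e)$. The \textbf{value} of the instance is the largest
fraction of edges that can be satisfied together. The PCP theorem and the
parallel repetition theorem give the following fact.

\begin{remark}
(Arora and Safra, 1998; Arora et al., 1998; Raz, 1998) For every $\eta>0$
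there is an alphabet $\Sigma$ for which it is NP-hard to distinguish
instances of value $1$ from instances of value at most $\eta$.
\end{remark}

\textit{Parameters.} Choose a rational $\gamma$ with
$\alpha<\gamma<\min\{\delta,1/2,1-\beta\}$. Then choose an integer $K\geq 3$
so large that
\begin{equation}
\gamma\Bigl(1-\frac{2}{K}\Bigr)>\alpha,\qquad
1-\gamma\Bigl(1+\frac{2}{K}\Bigr)>\beta,\qquad
2\gamma\Bigl(1+\frac{1}{K}\Bigr)\leq 1.
\label{par}
\end{equation}
Let $\eta=K^{-3}$ and take $\Sigma$ from Remark 3. These are all constants.
Given an instance with $U=\{1,\dots,m\}$, let $L$ be $m(|\Sigma|+1)$ times
the numerator of $\gamma$, and put
\begin{equation*}
M=L\,|E|\,K^{2|\Sigma|},\qquad N=MK^2,\qquad n=N/\gamma.
\end{equation*}
Then $n$ is an integer, and it is polynomial in the size of the instance.

\textit{Students.} There are $N$ \textbf{guards}. For each $u\in U$ there is
a \textbf{selector} $p_u$, and a \textbf{label student} $\ell_{u,a}$ for each
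$a\in\Sigma$. For each edge $e$ and each function
$\varphi:\Sigma\rightarrow\{1,\dots,K^2\}$ there are $L$ \textbf{blocks} of
type $(e,\varphi)$. A block is a sequence of $K^2$ \textbf{testers}, in
positions $1,\dots,K^2$, followed by $K$ \textbf{fillers}. This makes $M$
blocks, with $N$ testers and $N/K$ fillers in all.

There are $m(|\Sigma|+1)\leq L\leq N/K$ selectors and label students. So we
have introduced at most $2N+2N/K$ students, which is at most $n$ by
(\ref{par}). Add fillers until there are exactly $n$ students. Place the
blocks one after another, followed by the added fillers, to form a line
$c_1,\dots,c_\Lambda$. Write $p_{m+1}=c_1$ and $c_{\Lambda+1}=p_1$.

\textit{Schools and priorities.} Every student $i$ who is not a guard is the
owner of a one-seat school $[i]$, and there are no other schools. We call the
schools $[\ell_{u,a}]$ label schools. Priorities are the three-group
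priorities with $A$ the guards, $B$ the testers and $C$ the selectors. There
are at most $N=\gamma n$ pivots, so the problem will belong to
$\mathcal{G}_\delta$.

\textit{Preferences.} The tester in position $r$ of a block of type
$(e,\varphi)$ \textbf{watches} $[\ell_{u,a}]$ if there is an edge
$e^{\prime}$ with
\begin{equation*}
u_{e^{\prime}}=u,\qquad w_{e^{\prime}}=w_e,\qquad
\varphi(\pi_{e^{\prime}}(a))=r.
\end{equation*}
The functions $\varphi$ play a role like that of the set systems in the
covering reductions of Lund and Yannakakis (1994) and Feige (1998). The lists
are as follows, from best to worst, with an arbitrary order inside each set
of schools.

\begin{center}
\begin{tabular}{ll}
Student & List\\ \hline
guard & all label schools\\
selector $p_u$ & the schools $[\ell_{u,a}]$ with $a\in\Sigma$, then $[p_u]$\\
label student $\ell_{u,a}$ & $[p_{u+1}]$, $[\ell_{u,a}]$\\
filler $c_t$ & $[c_{t+1}]$, $[c_t]$\\
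tester $c_t$ & $[c_{t+K}]$, the schools she watches, $[c_{t+1}]$, $[c_t]$
\end{tabular}
\end{center}

The problem can be constructed in polynomial time. Let $\omega$ be the
matching that gives each owner her own school and leaves the guards
unassigned.

Let $H$ be the directed graph on the owners with the arcs
$p_u\rightarrow\ell_{u,a}$, $\ell_{u,a}\rightarrow p_{u+1}$ and
$c_t\rightarrow c_{t+1}$, together with a \textbf{jump}
$c_t\rightarrow c_{t+K}$ for each tester $c_t$. A jump starts and ends in the
same block. Trading along a cycle of $H$ means changing $\omega$ so that $i$
receives $[j]$ for each arc $i\rightarrow j$ of the cycle.

\begin{lemma}
Suppose that $\mu\neq\omega$ respects top priorities and $\ov(\mu)<N$. Then
$\mu$ is obtained by trading along a single cycle of $H$, and this cycle
contains every selector.
\end{lemma}

\textbf{Proof.} Each owner receives her own school or a better one. There are
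as many seats as owners, so the guards are unassigned and $\mu(i)=[\rho(i)]$
for a permutation $\rho$ of the owners. If a tester held a label school, all
$N$ guards would have justified envy. Hence no tester does, and the lists
show that $i\rightarrow\rho(i)$ is an arc of $H$ whenever $\rho(i)\neq i$.

Deleting $p_1$ makes $H$ acyclic. So $\rho$ has exactly one nontrivial cycle,
and this cycle contains $p_1$. Every cycle of $H$ through $p_1$ continues
through $p_2,\dots,p_m$. \textbf{Q.E.D.}

\begin{lemma}
If the instance has value $1$, then $\un(\omega)>\beta n$.
\end{lemma}

\textbf{Proof.} Let $x$ and $y$ satisfy all edges. In each block of type
$(e,\varphi)$, call the tester in position $\varphi(y(w_e))$ chosen. Consider
the cycle that runs through
\begin{equation*}
p_1,\ \ell_{1,x(1)},\ p_2,\ \dots,\ p_m,\ \ell_{m,x(m)},\ c_1
\end{equation*}
and then follows the line back to $p_1$, taking a jump exactly at the chosen
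testers. Since jumps stay inside blocks, the cycle enters every block at its
first position and visits every chosen tester. Let $\nu$ be obtained by
trading along this cycle. Then $\nu\geq\omega$, and $\nu$ is individually
rational and fills every seat.

We check the three kinds of priority. An owner does not prefer her own school
to her assignment. A guard lists only label schools, and no tester holds one.
Finally, suppose that a tester lists a school held by a selector $p_u$. This
school is $[\ell_{u,x(u)}]$, and she watches it. If she is in position $r$ of
a block of type $(e,\varphi)$, then some edge $e^{\prime}$ joining $u$ to
$w_e$ satisfies
\begin{equation*}
r=\varphi(\pi_{e^{\prime}}(x(u)))=\varphi(y(w_e)).
\end{equation*}
So she is chosen and has her first choice. Therefore $\nu$ is stable.

The students who do not benefit are the $N$ guards, at most $N/K$ label
students, and the $M(K-1)\leq N/K$ students passed over by jumps. By
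(\ref{par}),
\begin{equation*}
\un(\omega)\geq n-N-\frac{2N}{K}
=\Bigl(1-\gamma\Bigl(1+\frac{2}{K}\Bigr)\Bigr)n>\beta n.
\end{equation*}
\textbf{Q.E.D.}

\begin{lemma}
If the instance has value at most $\eta$, then every matching $\mu\neq\omega$
that respects top priorities satisfies $\ov(\mu)>\alpha n$.
\end{lemma}

\textbf{Proof.} Since $N>\alpha n$, we may assume that $\ov(\mu)<N$. By Lemma
5, $\mu$ is given by one cycle of $H$, and $\mu(p_u)=[\ell_{u,x(u)}]$ for
some labeling $x:U\rightarrow\Sigma$. For each $w\in W$ that lies on an edge,
let
\begin{equation*}
Y_w=\{\pi_{e^{\prime}}(x(u_{e^{\prime}}))\mid
e^{\prime}\in E,\ w_{e^{\prime}}=w\}.
\end{equation*}
If $y(w)$ is drawn uniformly from $Y_w$, then edge $e$ is satisfied with
probability $1/|Y_{w_e}|$. The bound on the value therefore gives
\begin{equation}
\frac{1}{|E|}\sum_{e\in E}\frac{1}{|Y_{w_e}|}\leq\eta.
\label{lists}
\end{equation}

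Call the tester in position $r$ of a block of type $(e,\varphi)$ alerted if
$r\in\varphi(Y_{w_e})$. For fixed $e$ and $r$, the fraction of functions
$\varphi$ for which this fails is
\begin{equation*}
\Bigl(1-\frac{1}{K^2}\Bigr)^{|Y_{w_e}|}
\leq\exp\Bigl(-\frac{|Y_{w_e}|}{K^2}\Bigr)
\leq\frac{K^2}{|Y_{w_e}|}.
\end{equation*}
All types have equally many blocks. So by (\ref{lists}), at most
$K^2\eta N=N/K$ testers are not alerted.

An alerted tester watches a label school that is held by a selector, and she
has priority over that selector there. She has justified envy unless she
takes her jump, since otherwise she holds one of the last two schools on her
list. The cycle runs along the line once, so any two testers who jump are at
least $K$ positions apart. Hence at most $K$ of the $K^2$ testers in a block
jump, and at most $MK=N/K$ jump in total. By (\ref{par}),
\begin{equation*}
\ov(\mu)\geq N-\frac{2N}{K}=\gamma\Bigl(1-\frac{2}{K}\Bigr)n>\alpha n.
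\end{equation*}
\textbf{Q.E.D.}

\bigskip

Now suppose that a polynomial-time mechanism respects top priorities and
guarantees $(\alpha,\beta)$ on the constructed problems. If the instance has
value $1$, its outcome is not $\omega$, by Lemma 6. If the value is at most
$\eta$, its outcome is $\omega$, by Lemma 7. The mechanism thus distinguishes
the two cases, and Remark 3 gives $\mathsf{P}=\mathsf{NP}$. \textbf{Q.E.D.}

\subparagraph*{Proof of Corollary 1}

Section 2.2 shows that (a) implies (b), and Theorem 4 shows that (b) implies
(c). Assume (c), and use the envy-budget mechanism with
$b=\lfloor\alpha n\rfloor$. By Theorem 3, it is stable-dominating and its
outcome satisfies $\ov(\mu)\leq\alpha n$. If $\alpha\geq\min\{\delta,1/2\}$,
then $b\geq\min\{d(\succ),\lfloor n/2\rfloor\}$ on $\mathcal{G}_\delta$, so
$\un(\mu)=0$. If $\alpha+\beta\geq 1$, then
$\un(\mu)\leq\max\{0,n-b-1\}\leq(1-\alpha)n\leq\beta n$. \textbf{Q.E.D.}

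\subparagraph*{Proof of Corollary 2}

For the first claim, toss a fair coin between the two matchings of Theorem 2.
For the second, suppose that a mechanism in the class achieves
$\alpha^{\prime}<1/2$. Fix $\alpha$ with $\alpha^{\prime}<\alpha<1/2$, and
run the mechanism on the problems constructed above for this $\alpha$, with
$\beta=0$ and $\delta=1$. If the instance has value $1$, it never returns
$\omega$, by Lemma 6. If the value is at most $\eta$, then Lemma 7 and
Markov's inequality show that it returns $\omega$ with probability at least
$1-\alpha^{\prime}/\alpha>0$. A constant number of independent runs
distinguishes the two cases with error probability at most $1/3$. Hence
$\mathsf{NP}\subseteq\mathsf{BPP}$. \textbf{Q.E.D.}

\end{document}
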